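\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,tcolorbox}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\CC}{\textsf{Congested Clique}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\polylog}{polylog}

\title{MIS and Maximal Matching are Easy in the Congested Clique\\
on Graphs with No Induced Subdivision of a Fixed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No constant-round \CC algorithm is known for maximal independent set (MIS) or maximal matching (MM) in general graphs. Censor-Hillel, Even, Flin and Halld\'orsson gave such algorithms for $n$-vertex graphs of average degree $d$ in three cases: $d\le 2^{O(\sqrt{\log n})}$; a star with $2^{O(\sqrt{\log n})}$ leaves is not an induced subgraph; or every independent set has size at most $n/d^{\mu}$, for a constant $\mu>0$.

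We extend all three cases. For every constant $\mu>0$, we solve both problems in $O(1)$ rounds, with high probability, when:
\begin{itemize}
\item the input has no induced subdivision of some graph $F$, where $F$ may be \emph{any} graph with $O(n/d^{\mu})$ vertices and maximum degree $2^{O(\sqrt{\log n})}$, or
\item deleting some $n\cdot 2^{O(\sqrt{\log n})}$ edges leaves components with at most $n/d^{\mu}$ vertices.
\end{itemize}
The earlier results correspond to a star $F$, an edgeless $F$, and one-vertex components. The new cases include chordal graphs, string graphs, and all graphs that exclude an induced minor with at most $n^{0.99}$ vertices and edges. The algorithms are not told $F$ or the edges to delete. They use the unrestricted local computation that the model allows.
\end{abstract}

\section{Introduction}

Maximal independent set (MIS) and maximal matching (MM) are the standard tests of how quickly a distributed system can break symmetry. We study them in the \CC. Here each of the $n$ vertices of the input graph is a processor that knows its incident edges. In a round, every two processors may exchange $O(\log n)$ bits, and local computation is free.

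Minimum spanning tree \cite{JN18}, $(\Delta+1)$-coloring \cite{CFG19} and 2-ruling set \cite{CKPU23} all take $O(1)$ rounds in this model. For MIS \cite{GGK18,Kon18} and MM \cite{BHH23}, the fastest algorithms take $O(\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$. They repeat a step that replaces the degree by roughly its square root. For MIS this number of repetitions is optimal in the semi-streaming model \cite{AKNS24}, while lower bounds in the \CC itself run into circuit complexity barriers \cite{DKO14}.

Censor-Hillel, Even, Flin and Halld\'orsson \cite{CEFH25} asked on which graphs the two problems are \emph{easy}, meaning solvable in $O(1)$ rounds with high probability. Let $d$ be the average degree, $\alpha(G)$ the independence number, and $\beta(G)$ the largest size of an independent set inside a neighborhood. They proved that each of the conditions
\[
d\le 2^{O(\sqrt{\log n})},\qquad \beta(G)\le 2^{O(\sqrt{\log n})},\qquad \alpha(G)\le n/d^{\Omega(1)}
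\]
suffices. To our knowledge, these are the strongest published results of this kind.

The last two conditions each exclude one induced subgraph, a star or an edgeless graph. Many well-structured graphs contain both at linear size. This suggests the following question.
\begin{quote}
\emph{Does the shape of the excluded graph matter?}
\end{quote}
We show that it does not, provided that its subdivisions are excluded along with it. Bounds on its number of vertices and its maximum degree are enough.

\paragraph{Our Results.}
A \emph{subdivision} of $F$ is obtained by replacing the edges of $F$ by internally disjoint paths of length at least one. An \emph{induced subdivision} of $F$ in $G$ is an induced subgraph of $G$ that is a subdivision of $F$. Our main result is Theorem~\ref{thm:main}, which gives the following for every constant $\mu>0$.
\begin{tcolorbox}
MIS and MM are easy on graphs with \emph{no induced subdivision} of $F$, for any graph $F$ with $O(n/d^{\mu})$ vertices and maximum degree $t\le 2^{O(\sqrt{\log n})}$.
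\end{tcolorbox}
\noindent
On the way, we extend the condition on the average degree (Theorem~\ref{thm:partition}).
\begin{tcolorbox}
MIS and MM are easy on graphs that split into \emph{components of at most $n/d^{\mu}$ vertices} after the deletion of at most $tn$ edges, where $t\le 2^{O(\sqrt{\log n})}$.
\end{tcolorbox}
\noindent
For arbitrary $\mu\in(0,1]$ and $t\ge1$, the number of rounds in both theorems is
\[
O\big(\log(2/\mu)+T(t)\big),\qquad\text{where}\quad T(t)=\log\Big(2+\frac{\log t}{\sqrt{\log n}}\Big).
\]

This contains the three tradeoffs of \cite{CEFH25}. An edgeless $F$ gives $O(\log(2/\mu))$ rounds when $\alpha(G)\le n/d^\mu$. Every subdivision of a star contains that star as an induced subgraph, so $F=K_{1,\beta(G)+1}$ and $\mu=1/2$ give $O(T(\beta(G)))$ rounds for $\beta(G)\le\sqrt n$; beyond that, this bound is the general $O(\log\log n)$. Deleting all edges gives $O(T(d))$ rounds.

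Other choices of $F$ give constant-round algorithms for familiar classes of dense graphs.
\begin{center}
\begin{tabular}{ll}
\hline
Class & Excluded $F$\\
\hline
chordal graphs & $C_4$\\
asteroidal-triple-free graphs, such as cocomparability graphs & $C_6$\\
even-hole-free graphs & $K_{2,3}$\\
string graphs (intersection graphs of curves in the plane) & $K_5$, each edge subdivided\\
graphs with no induced cycle of length $n^{0.99}$ or more & a long cycle\\
\hline
\end{tabular}
\end{center}
Each of these classes contains the complete join of a clique and an independent set of equal size, for which $d$, $\alpha$ and $\beta$ are all $\Theta(n)$. The bounds of \cite{CEFH25} therefore give only $O(\log\log n)$ rounds on them. We also cover every graph that excludes an induced minor with at most $n^{1-\delta}$ vertices and edges, for constant $\delta>0$ (Corollary~\ref{cor:minor}).

Our results enlarge the family of easy graphs. They do not improve the worst case over all graphs of a given degree. Also, one step is an exhaustive search at a single node, which the algorithms of \cite{CEFH25} do not need.

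\subsection{Technical Overview}

Throughout, we commit to a partial solution and continue on the \emph{residual graph}, which is induced by the vertices that are still undecided. After $O(\log(2/\mu))$ rounds of standard degree reduction, all degrees are at most $b=d^{\mu/50}$. The arguments of \cite{CEFH25} go on to show that the residual graph becomes sparse. We establish a weaker property, namely that it has a partition into parts of at most $n/b^{10}$ vertices with few edges between the parts. We then show that this property is enough.

\paragraph{Finding and using a partition.}
The algorithm does not need to know why a good partition exists. We contract random stars until $n/\polylog n$ vertices remain, and send a cut sparsifier of the result to one node, which picks the best partition. For MM, it is then enough to solve each part separately. For MIS, the choices made in different parts can conflict. We run a randomized greedy process in each part, in which vertices with many edges to other parts stop participating early, and we cancel conflicting choices. Early choices are rarely cancelled, while vertices that stay uncovered until late have few neighbors that do the same. One more sampling step then leaves a sparse graph.

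\paragraph{Degree reduction at all scales.}
In $O(1)$ rounds we ensure, for all thresholds $X$ in a doubly exponential sequence at once, that the surviving vertices of former degree at most $X$ induce a graph of degree at most $X^{1/512}$. A survivor of former degree above $X^{1/32}$ thus had far more neighbors than it now has in this graph. As in \cite{CEFH25}, we gain by counting those lost edges.

\paragraph{Embedding a subdivision.}
If the residual graph has no good partition, then at some scale many such survivors lie in large expanders of maximum degree $D$. Counting the lost edges yields many \emph{hubs}, which are vertices with at least $D^{10}$ neighbors in these expanders. We take random hubs as the branch vertices of $F$ and join them by random walks. A walk mixes within $D^3$ steps, and it has $D^{10}$ possible starting points at a hub. Two walks that leave the same hub are therefore unlikely to touch, and the Lov\'asz Local Lemma gives an induced subdivision of $F$.

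\subsection{Related Work}

\paragraph{MIS and MM in the \CC.}
The closest work is \cite{CEFH25}. We use its degree reduction, which builds on \cite{GGK18,BHH23}, and its algorithm for low average degree as black boxes. The effect of running the greedy algorithm on a sample was analyzed in \cite{ACG15}, and degree-dependent sampling rates appear in \cite{CKPU23,CEFH25}. An earlier constant-round MIS algorithm handles distance-threshold graphs of doubling metrics \cite{HPS14}.

\paragraph{Contraction and Sketching.}
Shrinking a graph to $n/\polylog n$ vertices so that linear sketches fit in one node is an idea from connectivity algorithms \cite{HPP15}. The contraction we use is the star contraction of Apers et al.\ \cite{AEG22}. Linear sketches for sparsifiers are due to \cite{AGM12,KLM17}.

\paragraph{Induced Subdivisions and Induced Minors.}
K\"uhn and Osthus \cite{KO04} showed that graphs of large average degree with no $K_{s,s}$ subgraph contain induced subdivisions of any fixed graph; see \cite{HMMS26} for recent quantitative work. Our inputs may contain arbitrarily large bicliques. Korhonen and Lokshtanov \cite{KL24} proved a separator theorem for graphs that exclude an induced minor. They embed a subcubic graph by choosing random branch vertices and random low-congestion paths, and applying the Local Lemma. Our embedding follows their plan. In their setting, paths with a common endpoint may touch. In ours they may not, and this is what the hubs are for. Routing by random walks in expanders goes back to \cite{BFU94}.

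\paragraph{Organisation of the Paper.}
Section~\ref{sec:prelim} fixes notation and states the results we import. Section~\ref{sec:partition} treats graphs with a good partition, and Section~\ref{sec:subdiv} proves the main theorem. The appendices contain one routine proof and the probabilistic inequalities.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph Theoretic Notation.}
The input graph $G$ has $n$ vertices, where $n$ is sufficiently large. We write $d$ for its average degree, or for $2$ if the average degree is smaller. The maximum degree of a graph $H$ is $\Delta(H)$. For a vertex set $S$, the set $\Gamma(S)$ consists of $S$ and its neighbors, and we say that $S$ \emph{covers} these vertices. Sets $A$ and $B$ \emph{touch} if $A\cap\Gamma(B)\neq\emptyset$.

A \emph{partial solution} is an independent set $S$ or a matching $M$. Its \emph{residual graph} is obtained by deleting $\Gamma(S)$ or $V(M)$, respectively. A partial solution together with an MIS (MM) of its residual graph is an MIS (MM) of the whole graph. Deleted vertices remain available as processors. Our algorithmic statements apply to both problems.

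Logarithms are binary. An event holds w.h.p.\ if it has probability at least $1-n^{-c}$ for an arbitrary prescribed constant $c$. We put $\Lambda=c'\log n$ for a sufficiently large constant $c'$. One fixed node is the \emph{leader}. Note that $T\big((t\log n)^{O(1)}\big)=O(T(t))$ for $t\ge1$.

\begin{theorem}[Lenzen \cite{Len13}]\label{thm:lenzen}
A set of $O(\log n)$-bit messages can be delivered in $O(1)$ rounds if each node is the source and the destination of $O(n)$ of them.
\end{theorem}

\begin{proposition}[{\cite[Proposition 3.4 and Theorem 3.5]{CEFH25}}]\label{prop:cefh}
On an $n$-vertex graph of average degree at most $x$, where $x\ge2$, one can compute w.h.p.
\begin{enumerate}
\item[(a)] in $O(r)$ rounds, for any integer $r\ge1$, a partial solution whose residual graph has maximum degree $O(x^{1/2^r}\log^2n)$;
\item[(b)] in $O(T(x))$ rounds, an MIS (MM).
\end{enumerate}
\end{proposition}

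Both of our theorems start with the following step.

\begin{corollary}\label{cor:start}
Let $\mu\in(0,1]$ and $b=d^{\mu/50}\le n^{1/50}$. In $O(\log(2/\mu))$ rounds one can compute, w.h.p., an MIS (MM) of $G$ if $b<\log^6n$, and otherwise a partial solution whose residual graph $G_1$ has $\Delta(G_1)\le b$.
\end{corollary}
\begin{proof}
Part (a) with $r=\lceil\log(100/\mu)\rceil$ leaves maximum degree $O(\sqrt b\log^2n)$. This is at most $b$ if $b\ge\log^6n$. Otherwise part (b) finishes in $O(1)$ rounds.
\end{proof}

\subsection{Sampling and Sketching}

A \emph{sampling step} for MIS is specified by rates $p_u\in[0,1]$ on the vertices. It samples each vertex independently at its rate, and takes the greedy MIS of the sampled induced subgraph in the order of identifiers. A sampling step for MM has rates $p_e$ on the edges, and takes the greedy matching of the sampled edges in a fixed order. The next lemma is a weighted form of a standard fact \cite{ACG15,CEFH25}. We prove it in Appendix~\ref{app:sampling}.

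\begin{lemma}\label{lem:sampling}
Let $H'$ be the residual graph of a sampling step on a graph $H$ with at most $n$ vertices.
\begin{enumerate}
\item[(a)] W.h.p., every $v\in V(H')$ satisfies $\sum_{uv\in E(H')}p_u\le\Lambda$ for MIS, and $\sum_{uv\in E(H')}p_{uv}\le\Lambda$ for MM.
\item[(b)] If $\Delta(H)\le n^{1/50}$ and the sample has $O(n)$ edges in expectation, the step takes $O(1)$ rounds w.h.p.
\end{enumerate}
\end{lemma}

A \emph{cut sparsifier} of a multigraph is a weighted graph on the same vertices in which each cut has between $1/2$ and $3/2$ times its original size.

\begin{proposition}[{\cite[Theorem 1 and Section 8]{KLM17}}]\label{prop:sketch}
There is a random linear map, specified by $N\polylog N$ random bits, with the following property. It maps the edge indicator vector of any simple graph on $N$ vertices to a sketch of $N\polylog N$ coordinates, each of $\polylog N$ bits, from which a cut sparsifier can be recovered with high probability in $N$.
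\end{proposition}

\section{Sparsification via Partitioning}\label{sec:partition}

This section proves our extension of the average degree bound.

\begin{theorem}\label{thm:partition}
Let $\mu\in(0,1]$ and $t\ge1$. Suppose that deleting some set of at most $tn$ edges from $G$ leaves components with at most $n/d^\mu$ vertices each. Then an MIS (MM) of $G$ can be computed in $O(\log(2/\mu)+T(t))$ rounds of the \CC, w.h.p. The algorithm needs to know only $\mu$.
\end{theorem}

Given a partition of the vertices, an edge is a \emph{cross edge} if it joins two parts and an \emph{inner edge} otherwise. An \emph{$(s,K)$-partition} has parts of at most $s$ vertices and at most $Kn$ cross edges. We need one lemma to find such a partition and one to use it. In both, $H$ is an induced subgraph of $G$, and the nodes know a number $b$ with
\begin{equation}\label{eq:b}
\Delta(H)\le b\qquad\text{and}\qquad \log^6n\le b\le n^{1/50}.
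\end{equation}

\begin{lemma}\label{lem:find}
Given $s\ge1$, one can compute a partition of $H$ in $O(1)$ rounds with the following guarantee. If $H$ has an $(s,K)$-partition, then the output is an $(sb,\,9K+\polylog n)$-partition, w.h.p.
\end{lemma}

\begin{lemma}\label{lem:use}
Given an $(n/b^9,K)$-partition of $H$ with $K\ge1$, one can compute in $O(1)$ rounds a partial solution whose residual graph has $O(K^2n\log^2n)$ edges, w.h.p.
\end{lemma}

Running these two algorithms and then Proposition~\ref{prop:cefh}(b) gives the following.

\begin{corollary}\label{cor:partition}
If $H$ satisfies \eqref{eq:b} and has an $(n/b^{10},K)$-partition with $K\ge 1$, then an MIS (MM) of $H$ can be computed in $O(T(K))$ rounds w.h.p., without knowledge of $K$ or of the partition.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Apply Corollary~\ref{cor:start}. If it does not finish, the given components restrict to an $(n/b^{50},t)$-partition of $G_1$, and Corollary~\ref{cor:partition} applies.
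\end{proof}

\subsection{Proof of Lemma~\ref{lem:find}}

Let $\lambda=\log^{c_0}n$ for a sufficiently large constant $c_0$.

\begin{tcolorbox}[title={Algorithm 1. \textsf{FindPartition}}]
\begin{enumerate}
\item Each vertex of $H$ becomes a \emph{center} independently with probability $1/\lambda$. A vertex $v$ is \emph{attached} if it has a neighbor that is a center. It then picks one such neighbor $f(v)$ uniformly at random.
\item Let $Q$ be the multigraph on the centers that has an edge $f(u)f(v)$ for each edge $uv$ of $H$ with $u,v$ attached and $f(u)\ne f(v)$. The leader learns a cut sparsifier of $Q$.
\item Among all partitions of the centers into sets of size at most $s$, the leader picks one that minimizes the weight of the cross edges in the sparsifier.
\item Each set $A$ of this partition yields the part $f^{-1}(A)$. Each unattached vertex is a part by itself.
\end{enumerate}
\end{tcolorbox}

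\paragraph{Implementation.}
W.h.p.\ there are at most $N=\lceil 2n/\lambda\rceil$ centers. They announce themselves to all nodes, and we pad $Q$ to $N$ vertices with isolated vertices. Each center $z$ learns its at most $b^2$ edges in $Q$ from the vertices of $f^{-1}(z)$. Writing multiplicities in binary gives $Q=\sum_i2^iQ_i$ for $O(\log n)$ simple graphs $Q_i$. The same combination of cut sparsifiers of the $Q_i$ is a cut sparsifier of $Q$.

We apply Proposition~\ref{prop:sketch} to each $Q_i$. For large $c_0$, all the random seeds and sketches together have at most $n$ bits. The leader sends one seed bit to each node, which forwards it to all nodes. Each center sketches the edges of which it is the smaller endpoint. Each coordinate is assigned to its own node, which adds up the at most $N$ contributions and sends the sum to the leader. By linearity, the leader obtains the sketches of the $Q_i$. It returns a label to each center, which passes it on. By Theorem~\ref{thm:lenzen}, all this takes $O(1)$ rounds.

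\paragraph{Quality.}
The parts have at most $sb$ vertices, since $|f^{-1}(z)|\le b$. Fix an $(s,K)$-partition $\mathcal P$ of $H$, and let $c(v)$ be the number of its cross edges at $v$. Call an attached vertex $v$ \emph{stray} if $v$ and $f(v)$ lie in different parts of $\mathcal P$. By symmetry, all neighbors of $v$ are equally likely to be $f(v)$. So a non-isolated vertex $v$ is stray with probability at most $c(v)/\deg_H(v)$, and the sum $Y$ of the degrees of the stray vertices has $\E[Y]\le 2Kn$. The random choices of one vertex change $Y$ by at most $b(b+1)$. By Lemma~\ref{lem:mcd}, $Y\le(2K+1)n$ w.h.p.

An edge of $Q$ that crosses $\mathcal P$ comes from a cross edge of $H$ or from an edge with a stray endpoint. Hence the restriction of $\mathcal P$ to the centers has at most $(3K+1)n$ cross edges in $Q$. The cross weight of any partition is half the sum of the cuts around its parts, so the sparsifier preserves it up to a factor in $[1/2,3/2]$. The leader's partition therefore has at most $(9K+3)n$ cross edges in $Q$. These correspond to the cross edges of the output with two attached endpoints. Finally, w.h.p.\ every vertex of degree at least $\lambda\Lambda$ is attached, so the unattached vertices add at most $\lambda\Lambda n$ cross edges. \qed

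\subsection{Proof of Lemma~\ref{lem:use}}

Each part has at most $n$ inner edges, so its smallest vertex can gather them, in $O(1)$ rounds for all parts together. For MM, that vertex computes a maximal matching of the part. Only cross edges survive, and we are done.

We turn to MIS. The nodes can count the cross edges, so we may assume that they know $K$. Let $c(v)$ be the number of cross edges at $v$, and let $J=\lceil\log b\rceil$.

\begin{tcolorbox}[title={Algorithm 2. \textsf{MergeMIS}}]
\begin{enumerate}
\item For each $j\in\{0,\dots,J-1\}$, each vertex $v$ with $c(v)\le2^j$ is \emph{marked for phase $j$} with probability $4^{-j}$. All marks are independent.
\item Each part runs the phases $j=J-1,\dots,0$, in this order. Phase $j$ scans the vertices marked for it by identifier. A scanned vertex becomes a \emph{winner} unless an earlier winner of its part covers it. The \emph{guard} of $v$ is the first winner of its part that covers it, if there is one.
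\item For $j<J$, let $A_j$ be the set of vertices $v$ with $c(v)\le2^j$ that have no guard at the end of phase $j$. Let $A_J=V(H)$. The \emph{level} $\ell(v)$ is the least $j$ with $v\in A_j$.
\item A winner of phase $j$ is \emph{cancelled} if a cross edge joins it to a vertex marked for some phase $j'\ge j$. The other winners join the independent set.
\item On the residual graph, run a sampling step with rates $p_v=2^{-\ell(v)}/(\Lambda K)$.
\end{enumerate}
\end{tcolorbox}

Steps 1--4 take $O(1)$ rounds, since each part is simulated at one node. They produce an independent set: winners of one part are non-adjacent, and if a cross edge joins winners of phases $j\le j'$, then the first is cancelled. Call a vertex \emph{exposed} if it has no guard or its guard is cancelled. Every vertex that remains after Step 4 is exposed. Note also that $A_0\subseteq A_1\subseteq\dots\subseteq A_J$.

\begin{claim}\label{cl:deg}
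W.h.p., $\Delta(H[A_j])\le2\Lambda4^j$ for all $j$.
\end{claim}
\begin{proof}
For $j=J$ this holds because $b\le2^J$. For $j<J$, condition on the earlier phases. Phase $j$ is then a sampling step on the graph of inner edges between vertices that have no guard yet. Every vertex of $A_j$ has rate $4^{-j}$ in this step and survives it. By Lemma~\ref{lem:sampling}(a), each vertex of $A_j$ has at most $\Lambda4^j$ inner edges to $A_j$. It also has at most $2^j$ cross edges.
\end{proof}

\begin{claim}\label{cl:Z}
W.h.p., $Z=\sum_{v\text{ exposed}}2^{\ell(v)}$ is at most $9Kn$.
\end{claim}
\begin{proof}
Fix $v$ and condition on the marks in its part, which determine its level and its guard. We show that the expected contribution of $v$ to $Z$ is at most $4+2c(v)$. This is clear if $\ell(v)=0$, so let $\ell(v)=j+1$. If $c(v)>2^j$, then $2^{\ell(v)}<2c(v)$. Otherwise, as $v\in A_{j+1}\setminus A_j$, the guard of $v$ is a winner of phase $j$. That winner has at most $2^j$ cross edges, and their other endpoints lie outside the part. It is thus cancelled with probability at most $2^j\sum_{j'\ge j}4^{-j'}\le2^{1-j}$, and $v$ contributes at most $4$ in expectation. Summing over $v$ gives $\E[Z]\le4n+4Kn$.

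View the marks of each part $P$ as one random variable. It affects only the contributions of the at most $3b^2|P|$ vertices within distance two of $P$, and each contribution is at most $2b$. The squares of these effects sum to at most $\sum_P36b^6|P|^2\le36n^2/b^3$. By Lemma~\ref{lem:mcd}, $\Pr[Z\ge\E[Z]+n]\le e^{-b^3/18}$, and $b\ge\log^6n$.
\end{proof}

Assume that the conclusions of both claims hold. Charge each edge that remains after Step 4 to an endpoint of maximum level. A vertex $v$ is charged at most $2\Lambda4^{\ell(v)}$ edges, and each lies in the sample of Step 5 with probability at most $p_v$. The sample thus has at most $2Z/K\le18n$ edges in expectation, and Step 5 takes $O(1)$ rounds by Lemma~\ref{lem:sampling}(b).

If $uv$ is charged to $v$, then $p_u\ge p_v$. By Lemma~\ref{lem:sampling}(a), at most $\Lambda/p_v=\Lambda^2K2^{\ell(v)}$ of the edges charged to $v$ survive Step 5. In total, at most $\Lambda^2KZ\le9\Lambda^2K^2n$ edges survive. \qed

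\section{Leveraging an Excluded Subdivision}\label{sec:subdiv}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\mu\in(0,1]$ and $t\ge1$. Suppose that $G$ has no induced subdivision of some graph $F$ with $O(n/d^\mu)$ vertices and maximum degree at most $t$. Then an MIS (MM) of $G$ can be computed in
\[
O\Big(\log\frac2\mu+\log\Big(2+\frac{\log t}{\sqrt{\log n}}\Big)\Big)
\]
rounds of the \CC, w.h.p. The algorithm needs to know only $\mu$.
\end{theorem}

An \emph{induced minor} of $G$ is obtained by deleting vertices and contracting edges. For induced minors, no bound on the degree is needed.

\begin{corollary}\label{cor:minor}
Let $\mu\in(0,1]$. If some graph with at most $n/d^\mu$ vertices and edges is not an induced minor of $G$, then an MIS (MM) of $G$ can be computed in $O(\log(2/\mu))$ rounds, w.h.p. In particular, $O(1)$ rounds suffice if that graph has at most $n^{1-\delta}$ vertices and edges, for a constant $\delta>0$.
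\end{corollary}
\begin{proof}
Let $F_0$ be the excluded graph. Replace each vertex $x$ by a path on $\max\{1,\deg(x)\}$ vertices, and attach the edges at $x$ to distinct vertices of this path. The resulting graph $F$ has maximum degree at most $3$ and at most $3n/d^\mu$ vertices. Every subdivision of $F$ contracts to $F_0$, so Theorem~\ref{thm:main} applies. For the last statement, take $\mu=\delta$ and use $d\le n$.
\end{proof}

The theorem rests on two lemmas. Let $G_1$ be an induced subgraph of $G$ with $\Delta(G_1)\le b\le n^{1/50}$. Define
\[
X_k=(\log n)^{4\cdot32^k},\qquad V_k=\{v\in V(G_1):\deg_{G_1}(v)\le X_k\}\qquad(k\ge0),
\]
and let $D_k=X_{k-2}^2$ for $k\ge2$. Let $\kappa=O(\log\log n)$ be the least integer $k\ge2$ with $X_k\ge n$. A vertex outside $V_{k-1}$ has degree more than $X_{k-1}=D_k^{16}$ in $G_1$.

\begin{lemma}\label{lem:graded}
In $O(1)$ rounds one can compute a partial solution of $G_1$ whose residual graph $H$ satisfies $\Delta(H[V_k\cap V(H)])\le D_k$ for all $2\le k\le\kappa$, w.h.p.
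\end{lemma}

We call a graph an \emph{expander} if every set $S$ of at most half its vertices has at least $|S|$ edges leaving it. The second lemma is purely combinatorial.

\begin{lemma}\label{lem:embed}
Let $D\ge\log^2n$, and let $L\subseteq V(G_1)$ be such that
\begin{enumerate}
\item[(i)] $\Delta(G_1[L])\le D$;
\item[(ii)] $L$ is a disjoint union of \emph{clusters}, each inducing an expander on more than $n/b^{10}$ vertices;
\item[(iii)] more than $n/D$ vertices of $L$ have degree at least $D^{16}$ in $G_1$.
\end{enumerate}
Then $G_1$ contains an induced subdivision of every graph $F$ with at most $n/b^{49}$ vertices and maximum degree at most $D$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Corollary~\ref{cor:start}. If it does not finish, we obtain $G_1$ with $\Delta(G_1)\le b=d^{\mu/50}$ and $b\ge\log^6n$. The graph $F$ has $O(n/b^{50})$ vertices, hence at most $n/b^{49}$, and $G_1$ has no induced subdivision of it. Apply Lemma~\ref{lem:graded} to obtain $H$, and run the algorithm of Corollary~\ref{cor:partition} on $H$. It remains to prove that $H$ has an $(n/b^{10},\,t+\polylog n)$-partition.

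We use the usual expander decomposition (see, e.g., \cite{KVV04}): a graph on at most $n$ vertices can be partitioned into sets that induce expanders, with at most $n\log n$ cross edges. Indeed, while some set does not induce an expander, split off a violating subset $S$ and charge the fewer than $|S|$ new cross edges to the vertices of $S$. The set containing a vertex at least halves whenever that vertex is charged.

We build the partition of $H$ from the largest scale down. At stage $k$, the vertices not yet assigned to a part form a set $R_k\subseteq V_k$. Initially $k=\kappa$ and $R_\kappa=V(H)$. As long as $k\ge2$ and $D_k\ge t$, we do the following.

Decompose $H[R_k]$ into expanders, and make each one with at most $n/b^{10}$ vertices a part. Let $L$ be the union of the others. Then $L$ satisfies (i) and (ii) of Lemma~\ref{lem:embed} with $D=D_k$. As $G_1$ has no induced subdivision of $F$, condition (iii) fails, so $|L\setminus V_{k-1}|\le n/D_k$. Make each vertex of $L\setminus V_{k-1}$ a part by itself. These vertices are incident to at most $n$ edges of $H[R_k]$. Continue with $R_{k-1}=L\cap V_{k-1}$. At most $n\log n+n$ cross edges lie inside $R_k$ but not inside $R_{k-1}$.

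When the process stops, $k=1$ or $D_k<t$, so $\Delta(H[R_k])\le\max\{X_1,t\}$. Make each vertex of $R_k$ a part by itself. The total number of cross edges is at most $n\big(\kappa(\log n+1)+X_1+t\big)=n(t+\polylog n)$.
\end{proof}

\subsection{Degree Reduction at All Scales}

\begin{proof}[Proof of Lemma~\ref{lem:graded}]
Define the \emph{windows} $U_2=V_2$ and $U_k=V_k\setminus V_{k-2}$ for $3\le k\le\kappa$. Then $V_k=U_2\cup\dots\cup U_k$, and windows whose indices have the same parity are disjoint. At most $nX_{k-2}$ edges of $G_1$ have an endpoint in $V_{k-2}$, and $X_{k-2}=X_k^{1/2^{10}}$. We make two passes, one for the even windows and one for the odd windows. The windows of the current pass are \emph{active}.

\paragraph{Maximal independent set.}
A pass consists of ten sampling steps. Let $Y_{k,j}=X_k^{1/2^j}$. In step $j\in\{1,\dots,10\}$, the remaining vertices of an active window $U_k$ have rate $p_{k,j}=1/(\kappa\Lambda Y_{k,j})$. Vertices in no active window have rate $0$. By Lemma~\ref{lem:sampling}(a), after step $j$ \emph{every} remaining vertex has at most $\kappa\Lambda^2Y_{k,j}$ remaining neighbors in $U_k$.

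We check that the samples are small. Before step $j$, the remaining vertices of $U_k$ induce maximum degree at most $\kappa\Lambda^2Y_{k,j-1}=\kappa\Lambda^2Y_{k,j}^2$; for $j=1$ this follows from $U_k\subseteq V_k$. So the sample has at most $n/\kappa$ edges inside $U_k$ in expectation. An edge from $U_k$ to a lower active window has an endpoint in $V_{k-2}$. The expected number of such edges in the sample is at most $nX_{k-2}\,p_{k,j}\le n/\kappa$. Summing over $k$ gives at most $2n$, so each step takes $O(1)$ rounds by Lemma~\ref{lem:sampling}(b).

After both passes, each remaining vertex has at most $\sum_{i=2}^k\kappa\Lambda^2X_{i-2}\le\kappa^2\Lambda^2X_{k-2}$ remaining neighbors in $V_k$. This is at most $D_k$, because $\kappa^2\Lambda^2\le\log^4n\le X_{k-2}$.

\paragraph{Maximal matching.}
In a pass, the remaining vertices of each active window act as a \CC of their own, and run Proposition~\ref{prop:cefh}(a) with $r=10$ on the subgraph that they induce. These executions share no vertices or links, so they run in parallel and their outputs form a matching. An execution with at least $\sqrt n$ vertices succeeds w.h.p.\ in $n$. The windows with fewer remaining vertices contain at most $\kappa\sqrt n\,b\le n$ edges in total, and the leader computes maximal matchings for them instead.

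After both passes, the remaining vertices of $U_k$ induce maximum degree $O(X_{k-2}\log^2n)$. Adding the edges with an endpoint in $V_{k-2}$, we see that $O(nX_{k-2}\log^2n)$ edges remain inside $V_k$. We finish with one sampling step. An edge has rate $1/(\kappa X_{k-2}\log^2n)$, where $k\ge2$ is least such that $V_k$ contains both its endpoints. The expected sample size is $O(n)$, so the step takes $O(1)$ rounds. Every edge inside $V_k$ has at least this rate. By Lemma~\ref{lem:sampling}(a), the vertices of $V_k$ that survive induce maximum degree at most $\Lambda\kappa X_{k-2}\log^2n\le D_k$.
\end{proof}

\subsection{Embedding a Subdivision}

This subsection proves Lemma~\ref{lem:embed}. All neighborhoods refer to $G_1$. Condition (iii) implies $D^{16}\le b$, and by (ii) the number $q$ of clusters is less than $b^{10}$. Put $R=n/b^{22}$.

\paragraph{Hubs.}
A \emph{hub} is a vertex with at least $D^{10}$ neighbors in $L$. By (iii),
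\[
\sum_{w\in V(G_1)}|N(w)\cap L|=\sum_{v\in L}\deg_{G_1}(v)>nD^{15}.
\]
The non-hubs contribute at most $nD^{10}$ to the left side, and each hub contributes at most $b$. So there are at least $n/b$ hubs.

The neighbors of a hub may be scattered over many clusters, so we need a way to move between clusters. Two distinct clusters are \emph{linked} if at least $R$ hubs have a neighbor in both. This defines the \emph{link graph} on the clusters. At most $q^2R/2\le n/(2b^2)$ hubs have neighbors in two distinct clusters that are not linked. Each of the other hubs has all its neighbors in $L$ within a single component of the link graph. Hence there are a component and a set $W$ of hubs with
\[
|W|\ge\frac{n}{2bq}\ge R
\]
such that all neighbors of $W$ in $L$ lie in clusters of this component.

\paragraph{Bridges.}
For a cluster $C$, let $\mathcal L$ be the Laplacian of $G_1[C]$. Consider the random walk on $C$ with transition matrix $P=I-\mathcal L/(2D)$. This matrix is symmetric and stochastic, and its eigenvalues lie in $[0,1]$. By Cheeger's inequality \cite{Moh89}, an expander of maximum degree at most $D$ has second smallest Laplacian eigenvalue at least $1/(2D)$. Let $\tau=\lfloor D^3\rfloor-1$. Since $D\ge\log^2n$, all $a,z\in C$ satisfy
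\[
P^\tau(a,z)\ge\frac1{|C|}-\Big(1-\frac1{4D^2}\Big)^\tau\ge\frac1{2|C|}.
\]
A \emph{bridge} from $a$ to $z$ is a $\tau$-step walk from $a$, conditioned on ending at $z$. It visits at most $D^3$ vertices.

\begin{claim}\label{cl:bridge}
Let $a\in L$ be a random vertex with $\Pr[a=u]\le\rho$ for all $u$. Given $a$, let $z$ be uniform in the cluster of $a$. Then a bridge from $a$ to $z$ visits any fixed vertex with probability at most $2D^3\rho$.
\end{claim}
\begin{proof}
Condition on $a=u$, where $u$ lies in the cluster $C$. Consider a trajectory from $u$ to a vertex $y$ that has probability $\pi$ under the unconditioned walk. It is the bridge with probability $\pi/(|C|\,P^\tau(u,y))\le2\pi$. Hence a vertex $v\in C$ is visited with overall probability at most $\sum_{u\in C}2\rho\sum_{j=0}^\tau P^j(u,v)=2\rho(\tau+1)$, as the columns of $P^j$ sum to one. Vertices outside $L$ are never visited.
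\end{proof}

\paragraph{Connectors.}
For $w,w'\in W$, we generate a random vertex set $B$, called a \emph{connector}, as follows. Each choice uses fresh randomness.
\begin{enumerate}
\item Choose $a\in N(w)\cap L$ and $a'\in N(w')\cap L$ uniformly. Take a shortest path $C_0,\dots,C_r$ in the link graph with $a\in C_0$ and $a'\in C_r$, breaking ties by a fixed rule. Here $0\le r<q$.
\item For $1\le i\le r$, choose $h_i$ uniformly among the hubs with a neighbor in both $C_{i-1}$ and $C_i$, and take its smallest neighbor in each of these two clusters. Together with $a$ and $a'$, this gives two \emph{terminals} in each $C_i$, which may coincide.
\item For $0\le i\le r$, choose $z_i\in C_i$ uniformly, and draw a bridge to $z_i$ from each of the two terminals of $C_i$.
\end{enumerate}
The set $B$ consists of the hubs $h_i$ and the vertices of the $2r+2$ bridges. It induces a connected graph, and it contains a neighbor of $w$ and a neighbor of $w'$. Moreover,
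\begin{equation}\label{eq:size}
|\Gamma(B)|\le(b+1)\cdot3qD^3\le b^{12}.
\end{equation}
The bridges from $a$ and $a'$ form the \emph{tips} of $B$. The other bridges and the hubs $h_i$ form its \emph{body}.

\begin{claim}\label{cl:spread}
Let $v$ be any vertex, and let $\eta=b^{34}/n$.
\begin{enumerate}
\item[(a)] For fixed $w,w'\in W$, the tips contain $v$ with probability at most $4/D^7$, and the body contains $v$ with probability at most $\eta$.
\item[(b)] If $w$ and $w'$ are uniform in $W$, then $\Pr[v\in B]\le\eta$.
\end{enumerate}
\end{claim}
\begin{proof}
For the tips, apply Claim~\ref{cl:bridge} twice with $\rho=D^{-10}$. For the body, condition on $a$ and $a'$. Each $h_i$ is uniform in a set of size at least $R$. So it equals $v$ with probability at most $1/R$, and each of its terminals equals any given vertex with probability at most $b/R$. By Claim~\ref{cl:bridge}, each of the at most $2q-2$ bridges of the body visits $v$ with probability at most $2D^3b/R$. In case (b), each of $a$ and $a'$ also equals any given vertex with probability at most $b/|W|\le b/R$, so the same bound holds for the two remaining bridges. In both cases, the total is at most
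\[
\frac qR+2q\cdot\frac{2D^3b}{R}\le\frac{b^{12}}R=\eta. \qedhere
\]
\end{proof}

\paragraph{Putting Things Together.}
For each vertex $x$ of $F$, choose $w_x\in W$ uniformly and independently, and let $B_x=\{w_x\}$. For each edge $e=xy$ of $F$, let $B_e$ be a connector for $w_x$ and $w_y$, generated from its own independent random seed.

Call the vertices and edges of $F$ \emph{elements}. The \emph{support} of a vertex $x$ is $\{x\}$, and that of an edge $xy$ is $\{x,y\}$. Take any two distinct elements $g,g'$, other than an edge and one of its own endpoints. Their \emph{bad event} is that $B_g$ and $B_{g'}$ touch. Its support is the union of the two supports. There are two cases.

\emph{The supports of $g$ and $g'$ are disjoint.} Then $B_g$ and $B_{g'}$ are independent. The bounds of \eqref{eq:size} and Claim~\ref{cl:spread}(b) also hold for the singletons $B_x$, as $1/|W|\le\eta$. So the bad event has probability at most $b^{12}\eta=b^{46}/n$.

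\emph{The elements $g$ and $g'$ are edges with a common endpoint.} Condition on all the $w_x$, which makes the two connectors independent. By \eqref{eq:size} and Claim~\ref{cl:spread}(a), the probability that the body of one of them touches the other connector is at most $2b^{46}/n$. The tips of both lie in $L$. By (i), the tips of $B_g$ cover at most $2D^3(D+1)\le4D^4$ vertices of $L$, so they touch the tips of $B_{g'}$ with probability at most $16/D^3$. The bad event thus has probability at most $2b^{46}/n+16/D^3$.

Fix a vertex $x$ of $F$. It lies in the support of at most $D+1$ elements, out of at most $(D+1)n/b^{49}$ in all. It lies in the support of at most $2D^2$ bad events of the second kind. The probabilities of all bad events whose support contains $x$ therefore sum to at most
\[
(D+1)^2\,\frac n{b^{49}}\cdot\frac{2b^{46}}n+2D^2\cdot\frac{16}{D^3}\le\frac{8D^2}{b^3}+\frac{32}D\le\frac1{16}.
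\]
A bad event is determined by the choices $w_x$ for $x$ in its support and by the seeds of its edges. It is therefore mutually independent of all bad events whose supports are disjoint from its own. Its support has at most four vertices, so the probabilities of the remaining bad events, including itself, sum to at most $1/4$. By Lemma~\ref{lem:lll}, some outcome avoids all bad events.

Fix such an outcome. The vertices $w_x$ are distinct and pairwise non-adjacent. For each edge $e=xy$, take a shortest path from $w_x$ to $w_y$ in the connected graph $G_1[B_e\cup\{w_x,w_y\}]$. This path is induced, and its interior lies in $B_e$. So its interior touches neither a vertex $w_z$ with $z\notin e$ nor the interior of another such path. The vertices $w_x$ and these paths together induce a subdivision of $F$. This proves Lemma~\ref{lem:embed}. \qed

\appendix

\section{Missing Proof for Sampling Steps}\label{app:sampling}

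\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
(a) Scan the vertices (for MIS) or the edges (for MM) in the greedy order. Toss the coin of an item only if it can still be added to the solution when it is reached. This does not change the distribution of the output.

Fix $v$. Call a toss \emph{relevant} if it is for a neighbor of $v$ (for MIS) or for an edge at $v$ (for MM). At any time, let $\Phi=0$ if some relevant toss has succeeded. Otherwise let $\Phi=e^{\sigma}$, where $\sigma$ is the sum of the rates of the relevant tosses so far. Since $(1-p)e^p\le1$, the process $\Phi$ is a supermartingale, and it starts at $1$.

If $v$ survives, then all relevant tosses failed, and every surviving neighbor (for MIS) or surviving edge at $v$ (for MM) had its coin tossed. So if the claimed bound fails at $v$, the final value of $\Phi$ exceeds $e^\Lambda$. By Markov's inequality, this has probability at most $e^{-\Lambda}$. A union bound over $v$ completes the proof.

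(b) The number of sampled edges depends on at most $n^{1+1/50}$ independent coins, each of which changes it by at most $n^{1/50}$. By Lemma~\ref{lem:mcd}, it is $O(n)$ w.h.p. The leader collects the sample using Theorem~\ref{thm:lenzen}, runs the greedy algorithm, and tells each vertex its outcome. Two more rounds inform every vertex which of its neighbors remain.
\end{proof}

\section{Probabilistic Inequalities}

\begin{lemma}[Bounded differences \cite{McD89}]\label{lem:mcd}
Let $Z$ be a function of independent random variables, where changing the $i$-th variable changes $Z$ by at most $c_i$. Then $\Pr[Z\ge\E[Z]+x]\le\exp\big(-2x^2/\sum_ic_i^2\big)$ for all $x>0$.
\end{lemma}

The next statement is the general Local Lemma \cite[Lemma 5.1.1]{AS16}, with weight $2\Pr[A]$ on each event $A$.

\begin{lemma}[Lov\'asz Local Lemma]\label{lem:lll}
Consider a finite family of events. Suppose that each event $A$ is mutually independent of all events outside a subfamily $\mathcal N(A)$ that contains $A$, and that $\sum_{A'\in\mathcal N(A)}\Pr[A']\le1/4$. Then with positive probability none of the events occurs.
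\end{lemma}

\end{document}
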